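\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{An ascent approach to solve posynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Akian, Allamigeon, Boyet and
Gaubert that reduces posynomial systems with a colorful vector to geometric
programming. In place of Lagrange multipliers, we use one fixed direction of
ascent for each equation. The same argument covers tropical systems, and it
needs neither convex constraints nor a constraint qualification.
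\end{abstract}

\section{Introduction}

Given a nonempty finite set $A\subset\R^n$ of \emph{exponents} and
\emph{coefficients} $c_a>0$, the \emph{posynomial} with \emph{support} $A$ is
the map
\[
P(x)=\sum_{a\in A}c_a\,x_1^{a_1}\cdots x_n^{a_n},\qquad x\in\R_{>0}^n .
\]
Replacing sums by maxima and products by sums, and allowing any real
coefficients, gives the \emph{tropical posynomial}
\[
P^{\mathrm{trop}}(x)=\max_{a\in A}\,\bigl(c_a+\dotp{a}{x}\bigr),
\qquad x\in\R^n .
\]
This note concerns the square systems
\begin{align}
P_i(x)&=1, && i\in[n]:=\{1,\dots,n\},\label{eq:classical}\\
P_i^{\mathrm{trop}}(x)&=0, && i\in[n].\label{eq:tropical}
\end{align}
Bellman's equations for a Markov decision process~\cite{Put} are a familiar
instance of~\eqref{eq:tropical}.

Akian, Allamigeon, Boyet and Gaubert~\cite{AABG} proved that both problems are
NP-hard, and found a tractable case. They relax the equations to inequalities
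and maximize a linear form, in logarithmic coordinates
for~\eqref{eq:classical}. Their main theorem says that if this form is
\emph{colorful} and the exponents lie in an open halfspace, then the maximum is
attained and every maximizer solves~\eqref{eq:classical} \cite[Th.~7]{AABG}.
Their proof compares the $P_i$ with tropical posynomials, and obtains a
maximizer from Carath\'eodory's theorem, recession cones and the
Minkowski--Weyl theorem. It then applies the Karush--Kuhn--Tucker theorem,
after checking convexity and Slater's condition. The tropical
version~\cite[Th.~3]{AABG} is proved separately, by linear programming duality.
We know of no other proof of these results.

We derive both from one short argument (Section~\ref{sec:ascent}), which rests
on two facts (Section~\ref{sec:lemmas}). The monochromatic parts of a colorful
vector form a basis, so a maximizer exists. For each $i$, some direction
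increases the objective without increasing any constraint but the $i$-th, so
no constraint is slack at a maximizer. The only result we cite in the proof is
Farkas' lemma. Section~\ref{sec:further}, which the proof does not use, shows
how to avoid this citation too, and proves that the solution is unique.

Proving existence through a compact superlevel set is the plan of~\cite{AABG}.
Improving a point at which a constraint is slack is the classical argument of
least element theory, see Cottle and Veinott~\cite{CV} and, for nonlinear maps,
Tamir~\cite{Tam}. Cottle and Pang~\cite{CP} applied that theory, after a linear
change of variables, to the complementarity problems that
Mangasarian~\cite{Man} solved by linear programming. Our observation is that a
colorful vector supplies the directions which this argument needs.

\section{Two properties of colorful vectors}\label{sec:lemmas}

Let $S_1,\dots,S_n\subset\R^n$ be the supports of the system, and let $\Sbf$ be
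their disjoint union. The elements of $S_i$ are said to have \emph{color} $i$,
and $C_i$ denotes the cone of their nonnegative combinations. A
\emph{decomposition} of $y\in\R^n$ is a vector $\mu\in\R_{\geq0}^{\Sbf}$ with
$y=\sum_{a\in\Sbf}\mu_a\,a$.

\begin{definition}[\cite{AABG}]
A vector $y$ is \emph{colorful} if it has a decomposition, and each of its
decompositions has a positive entry in every color. The exponents are
\emph{pointed} if some $z\in\R^n$ satisfies $\dotp{a}{z}<0$ for all $a\in\Sbf$.
\end{definition}

Thus $y$ is colorful when it lies in $C_1+\dots+C_n$ but in none of the cones
$\sum_{j\neq i}C_j$.

\begin{lemma}\label{lem:basis}
If $y=b_1+\dots+b_n$ is colorful and $b_i\in C_i$ for all $i\in[n]$, then
$(b_1,\dots,b_n)$ is a basis of $\R^n$.
\end{lemma}

\begin{proof}
Suppose that $\sum_j\beta_jb_j=0$ with $\beta\neq0$. Dividing by an entry
$\beta_i$ of largest modulus, we may assume that $\beta_i=1$ and
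$\beta_j\leq1$ for all $j$. Then $y=\sum_{j\neq i}(1-\beta_j)\,b_j$ lies in
$\sum_{j\neq i}C_j$, a contradiction.
\end{proof}

This is a single elimination step from the usual proof of Carath\'eodory's
theorem. It replaces the appeal to that theorem in~\cite[Sect.~3]{AABG}.

Farkas' lemma~\cite[Sect.~7.3]{Sch} states that if $y$ is not a nonnegative
combination of a finite set $T\subset\R^n$, then some $d\in\R^n$ satisfies
$\dotp{y}{d}>0$ and $\dotp{a}{d}\leq0$ for all $a\in T$.

\begin{lemma}\label{lem:direction}
If $y$ is colorful and $i\in[n]$, there is $d\in\R^n$ such that
$\dotp{y}{d}>0$, and $\dotp{a}{d}\leq0$ for all $a\in S_j$ with $j\neq i$.
\end{lemma}

\begin{proof}
Apply Farkas' lemma to $T=\bigcup_{j\neq i}S_j$.
\end{proof}

\section{An ascent approach to solve tropical and classical posynomial systems}
\label{sec:ascent}

We treat the two systems together. For $i\in[n]$ and $X\in\R^n$, set
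\[
f_i(X):=\max_{a\in S_i}\,\bigl(c_a+\dotp{a}{X}\bigr)
\qquad\text{or}\qquad
f_i(X):=\log\sum_{a\in S_i}c_a\,e^{\dotp{a}{X}},
\]
in the tropical and the classical case respectively. With
$f=(f_1,\dots,f_n)$, the equation $f(X)=0$ is~\eqref{eq:tropical} for $x=X$, or
\eqref{eq:classical} for $x=\exp X:=(e^{X_1},\dots,e^{X_n})$. The relaxation
\begin{equation}
\text{Maximize}\quad\dotp{y}{X}\quad\text{over}\quad
\mathcal F:=\{X\in\R^n\colon f_i(X)\leq0\ \text{ for all } i\in[n]\}
\tag{R}\label{R}
\end{equation}
is accordingly the linear program $\mathrm{LP}(y)$ or the geometric program (G)
of~\cite{AABG}.

We use only that the $f_i$ are continuous and have the following two
properties.
\begin{itemize}
\item[(a)] For each $a\in\Sbf$, the form $\dotp{a}{\cdot}$ is bounded above on
$\mathcal F$.
\item[(b)] If $\dotp{a}{d}\leq0$ for all $a\in S_j$, then $f_j(X+d)\leq f_j(X)$
for all $X$.
\end{itemize}
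Both are checked term by term. The bound in (a) is $-c_a$ in the tropical case,
and $-\log c_a$ in the classical one.

\begin{theorem}\label{thm:main}
Let $y$ be colorful and let $\mathcal F$ be nonempty. Then the maximum
in~\eqref{R} is attained, and $f(X^*)=0$ at every maximizer $X^*$.
\end{theorem}

\begin{proof}
Write $y=b_1+\dots+b_n$ with $b_i\in C_i$, pick $X^0\in\mathcal F$, and consider
the nonempty closed set
$K:=\{X\in\mathcal F\colon\dotp{y}{X}\geq\dotp{y}{X^0}\}$. By (a), each form
$\dotp{b_i}{\cdot}$ is bounded above on $K$. Their sum $\dotp{y}{\cdot}$ is
bounded below on $K$, so each of them is bounded on $K$. These forms are
coordinates on $\R^n$ by Lemma~\ref{lem:basis}. Hence $K$ is compact, and the
maximum is attained.

Suppose that $f_i(X^*)<0$ at a maximizer $X^*$, and take $d$ as in
Lemma~\ref{lem:direction}. For small $\varepsilon>0$, the point
$X^*+\varepsilon d$ satisfies the $i$-th constraint by continuity, and all the
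others by (b). Since $\dotp{y}{d}>0$, this contradicts the maximality of $X^*$.
\end{proof}

The tropical case of Theorem~\ref{thm:main} is exactly~\cite[Th.~3]{AABG}. The
classical case gives the main theorem of that paper.

\begin{corollary}[{\cite[Th.~7]{AABG}}]\label{cor:classical}
Suppose that the system~\eqref{eq:classical} has pointed exponents and that $y$
is colorful. Then the geometric program~\eqref{R} has an optimal solution, and
$\exp X^*$ solves~\eqref{eq:classical} for every optimal solution $X^*$.
\end{corollary}

\begin{proof}
If $\dotp{a}{z}<0$ for all $a\in\Sbf$, each term $c_ae^{\dotp{a}{tz}}$ tends to
$0$ as $t\to+\infty$. So $tz\in\mathcal F$ for large $t$, and
Theorem~\ref{thm:main} applies.
\end{proof}

Pointedness serves only to find a feasible point, and Theorem~\ref{thm:main}
also covers programs that have no Lagrange multiplier. For instance, take
$n=1$, $P_1(x)=(x+x^{-1})/2$ and the colorful vector $y=1$. Then
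$f_1=\log\cosh$ and $\mathcal F=\{0\}$. The theorem applies, although the
stationarity condition $y=\lambda f_1'(0)$ has no solution $\lambda$.

For a discounted Markov decision process, the exponents of color $j$ are
vectors $p-e_j$, where $p\geq0$ and $e_j$ is the $j$-th unit vector. With
$y=-(1,\dots,1)$, one can take $d=-e_i$ in Lemma~\ref{lem:direction}. The ascent
step is then the familiar one: lower the value of a state at which Bellman's
inequality is strict.

\section{Further properties of colorful vectors}\label{sec:further}

We close with two more uses of Lemma~\ref{lem:basis}. First, the direction of
ascent can be read off a suitable basis $(b_1,\dots,b_n)$, by the optimality
test of the simplex method. With this proof in place of Farkas' lemma,
Theorem~\ref{thm:main} depends only on linear algebra and the extreme value
theorem.

\begin{proof}[Direct proof of Lemma~\ref{lem:direction}]
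Choose a decomposition $\mu$ of $y$ that minimizes the weight
$w(\mu):=\sum_{a\in S_i}\mu_a$; we check below that one exists. Since $y$ is
colorful, $w(\mu)>0$. The vectors $b_j:=\sum_{a\in S_j}\mu_a\,a$ form a basis by
Lemma~\ref{lem:basis}. Define $d$ by $\dotp{b_i}{d}=1$ and $\dotp{b_j}{d}=0$ for
$j\neq i$, so that $\dotp{y}{d}=1$. Let $a=\sum_j\beta_jb_j$ be an exponent of a
color other than $i$. For small $\varepsilon>0$, the identity
\[
y=\varepsilon a+\sum_{j\in[n]}(1-\varepsilon\beta_j)\,b_j
\]
expands into a decomposition of weight $(1-\varepsilon\beta_i)\,w(\mu)$. By
minimality, $\dotp{a}{d}=\beta_i\leq0$.

If the exponents are pointed, the decompositions of $y$ form a compact set,
because $\sum_a\mu_a\dotp{a}{z}=\dotp{y}{z}$, so $w$ has a minimum. In general,
suppose that the exponents used by a decomposition $\mu$ satisfy a nontrivial
relation $\sum_a\nu_a\,a=0$. Choose the sign of $\nu$ so that $w(\nu)\geq0$ and
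some $\nu_a$ is positive, and let $t:=\min\{\mu_a/\nu_a\colon\nu_a>0\}$. The
decomposition $\mu-t\nu$ uses fewer exponents and has no greater weight. It thus
suffices to minimize $w$ over the decompositions that use linearly independent
exponents, and there are finitely many of these.
\end{proof}

Second, the solution in Corollary~\ref{cor:classical} depends neither on $y$ nor
on the choice of $X^*$. The first assertion below is a conic form of a result of
Lawrence and Soltan~\cite[Lemma~6]{LS}, see~\cite[Prop.~9]{AABG}. We include a
proof.

\begin{proposition}
Suppose that the exponents are pointed and that a colorful vector $y$ exists.
Then every $(u_1,\dots,u_n)$ in $U:=\prod_{i\in[n]}\conv(S_i)$ is a basis of
$\R^n$. Consequently, each of the systems~\eqref{eq:classical}
and~\eqref{eq:tropical} has at most one solution.
\end{proposition}

\begin{proof}
Let $V$ be the set of $u\in U$ such that $y=\sum_i\lambda_iu_i$ for some
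$\lambda\in\R_{\geq0}^n$. It is nonempty, since $y\in C_1+\dots+C_n$. The
relations $\sum_i\lambda_i\dotp{u_i}{z}=\dotp{y}{z}$ and
$\dotp{u_i}{z}\leq\max_{a\in\Sbf}\dotp{a}{z}<0$ bound $\lambda$ independently
of $u$, so $V$ is closed. If $u\in V$, Lemma~\ref{lem:basis} with
$b_i=\lambda_iu_i$ shows that $u$ is a basis in which $y$ has positive
coordinates. This property persists near $u$, so $V$ is open in $U$. As $U$ is
connected, $V=U$, which proves the first assertion.

Now let $f(X)=f(X')=0$ and $v:=X'-X$. If the numbers $\dotp{a}{v}$, $a\in S_i$,
were all positive or all negative, we would have $f_i(X')\neq f_i(X)$. Hence,
for each $i$, some $u_i\in\conv(S_i)$ is orthogonal to $v$. These vectors form a
basis, so $v=0$.
\end{proof}

\end{document}
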